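\documentclass[preprint]{elsarticle}
\usepackage{a4wide,times,amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\newdefinition{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{assump}{Assumption}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}

\begin{document}
\begin{frontmatter}
\title{The Worst Case of Asynchronicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two continuous semimartingales are observed on two grids in which no gap exceeds $\delta$. We determine how much accuracy for their quadratic covariation can be lost through non-synchronicity, and which grids cause the largest loss. The worst efficient variance equals $\delta\int(\sigma_t^X\sigma_t^Y)^2\bar v(\rho_t)\,dt$, where $\bar v(\rho)=1+\sqrt{1-\rho^2}$ for $\rho^2\le 1/2$ and $\bar v(\rho)=2|\rho|^3/(2|\rho|-1)$ otherwise. Intermeshed sampling is least favourable if and only if $\rho^2\le1/2$. Beyond this threshold an explicit asymmetric shift takes over. For constant coefficients the bound holds for every finite sample, and it rests on a sharp trace inequality for two arbitrary partitions of an interval. For stochastic volatility we construct an estimator that meets the bound and obeys a feasible stable central limit theorem for every sequence of grids with vanishing mesh.
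\end{abstract}

\begin{keyword}
non-synchronous observations \sep quadratic covariation \sep intermeshed sampling \sep least favourable design \sep trace inequality\\
\textit{MSC Classification:} 62M10 \sep 62G20 \sep 62K05
\end{keyword}
\end{frontmatter}

\section{Introduction\label{sec:1}}
Let $X$ and $Y$ be continuous semimartingales with volatilities $\sigma^X,\sigma^Y$ and correlation $\rho$. If both are recorded at the multiples of $\delta$, realized covolatility estimates $[X,Y]_T$ with asymptotic variance $\delta\int_0^T(\sigma_t^X\sigma_t^Y)^2(1+\rho_t^2)\,dt$. For two different grids the standard estimator is that of Hayashi and Yoshida \cite{hy,hy2,hy3}. Bibinger \cite{bibinger} separates its error into a synchronous part and a part caused by non-synchronicity, and expresses their variances by quadratic (co-)variations of times. One of his examples is \emph{intermeshed sampling}, where one equidistant grid is displaced by half a step against the other. There the factor $1+\rho^2$ grows to $2+\frac32\rho^2$.

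Intermeshed sampling keeps the observations of $Y$ as far as possible from those of $X$, so it looks like the most asynchronous scheme there is. We ask whether this is true. \emph{Among all pairs of grids without gaps longer than $\delta$, which one carries the least information about $[X,Y]_T$, and how much is lost?}

For the Hayashi-Yoshida estimator a short argument shows that intermeshed sampling is indeed the worst case. For the statistical problem itself the answer is different. The exact worst-case factor is
\begin{equation}\label{vbar}
\bar v(\rho)=\begin{cases}1+\sqrt{1-\rho^2}&\text{if }\rho^2\le 1/2\,,\\[1mm]
1+\rho^2+\dfrac{(1-|\rho|)^2}{2|\rho|-1}=\dfrac{2|\rho|^3}{2|\rho|-1}&\text{if }\rho^2\ge 1/2\,.\end{cases}
\end{equation}
It is attained in the limit by two equidistant grids displaced by the fraction
\begin{equation}\label{sstar}
s^*(\rho)=\frac12\quad\text{if }\rho^2\le\frac12\,,\qquad s^*(\rho)=\frac12-\frac{\sqrt{2\rho^2-1}}{2\rho^2}\quad\text{if }\rho^2\ge\frac12
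\end{equation}
of a step. Thus asynchronicity can double the variance for uncorrelated processes. In contrast, no pair of grids can raise it by more than $4.1\%$ if $|\rho|\ge0.8$, or by more than $0.7\%$ if $|\rho|\ge0.9$. Moreover, $\sup_\rho\bar v(\rho)=2=\sup_\rho(1+\rho^2)$, so that in the worst case over the correlation asynchronicity costs nothing.

The closest earlier work concerns one given sequence of schemes. Ogihara and Yoshida \cite{oy} and Ogihara \cite{ogihara,ogihara2} construct efficient estimators in parametric models. They express the Fisher information through traces of powers of an overlap matrix, whose convergence is assumed. Djellout and Yang \cite{dy} study the Hayashi-Yoshida estimator on displaced equidistant grids, including its variance for every displacement. We are not aware of an earlier solution of the extremal problem over all schemes. Its difficulty is that the information depends on the entire spectrum of the overlap matrix in a way that is neither monotone nor convex, while the numbers and the order of the observation times are free.

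Section \ref{sec:2} reviews the Gaussian experiment. Section \ref{sec:3} treats displaced grids and the worst case of the Hayashi-Yoshida estimator. Section \ref{sec:4} contains the trace inequality, whose proof is deferred to Appendix \ref{app:A}, and the main result, Theorem \ref{main}. In Section \ref{sec:5} we carry the bound over to stochastic volatility, with the proof in Appendix \ref{app:B}. Section \ref{sec:6} shows that no estimator can improve on it.

\section{The Gaussian experiment and its Fisher information revisited\label{sec:2}}
In Sections \ref{sec:2}--\ref{sec:4}, $Z=(X,Y)^*$ is a Brownian motion without drift. Its covariance matrix $\Sigma$ is an unknown element of the set $\mathcal S_+$ of positive definite $2\times2$ matrices, with diagonal entries $(\sigma^X)^2,(\sigma^Y)^2$ and $\Sigma_{12}=\rho\sigma^X\sigma^Y$. We put $\bar V(\Sigma)=(\sigma^X\sigma^Y)^2\bar v(\rho)$. For matrices, $^*$ denotes the transpose, $\|\cdot\|$ the operator norm and $|\cdot|$ the Frobenius norm.

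\begin{defi}
A \emph{sampling scheme} on $[0,T]$ consists of grids $0=t_0<\dots<t_n=T$ for $X$ and $0=\tau_0<\dots<\tau_m=T$ for $Y$. We call $I_i=(t_{i-1},t_i]$ the $X$-intervals and $J_j=(\tau_{j-1},\tau_j]$ the $Y$-intervals. The largest of their lengths is the \emph{mesh}.
\end{defi}

Let $U(t)$ be the $2\times(n+m)$ matrix with columns $|I_i|^{-1/2}\1_{I_i}(t)(1,0)^*$ and $|J_j|^{-1/2}\1_{J_j}(t)(0,1)^*$. These columns are orthonormal in $L^2([0,T];\R^2)$. The normalized increments $\zeta=\int_0^TU(t)^*dZ_t$ have the law $\mathbf N(0,C(\Sigma))$, where for symmetric $2\times2$ matrices $\Theta$
\[
C(\Theta)=\int_0^TU(t)^*\Theta U(t)\,dt=\begin{pmatrix}\Theta_{11}\Id&\Theta_{12}\Gamma\\ \Theta_{12}\Gamma^*&\Theta_{22}\Id\end{pmatrix},\qquad \Gamma_{ij}=\frac{|I_i\cap J_j|}{\sqrt{|I_i||J_j|}}\,.
\]
This is the representation used in \cite{oy}. By orthonormality, the eigenvalues of $C(\Theta)$ lie between those of $\Theta$. The Fisher information is the positive definite bilinear form
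\begin{equation}\label{info}
\I_\Sigma(\Theta,\Theta')=\tfrac12\tr\big(C(\Sigma)^{-1}C(\Theta)C(\Sigma)^{-1}C(\Theta')\big)\,,\qquad\I_\Sigma(\Theta):=\I_\Sigma(\Theta,\Theta)\,.
\end{equation}
The \emph{efficient variance}, that is, the Cram\'er-Rao bound for $[X,Y]_T=T\Sigma_{12}$, equals
\[
\V(\Sigma)=T^2\big/\min\{\I_\Sigma(\Theta):\Theta_{12}=1\}\,.
\]
It is continuous in $\Sigma$ and proportional to $(\sigma^X\sigma^Y)^2$ for fixed $\rho$.

By symmetry we may assume $n\le m$. Let $1\ge c_1\ge\dots\ge c_n\ge0$ be the singular values of $\Gamma$. The singular value decomposition turns $\zeta$ into $n$ pairs and $m-n$ single variables, all independent. The $k$th pair has covariance matrix $\Sigma^{(c_k)}$, where the superscript $(c)$ means that the off-diagonal entries are multiplied by $c$. Hence
\begin{equation}\label{pairs}
\I_\Sigma(\Theta)=\sum_{k=1}^n\iota_\Sigma(\Theta;c_k^2)+\frac{m-n}{2}\Big(\frac{\Theta_{22}}{\Sigma_{22}}\Big)^2,\qquad
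\iota_\Sigma(\Theta;c^2)=\tfrac12\tr\Big(\big((\Sigma^{(c)})^{-1}\Theta^{(c)}\big)^2\Big)\,.
\end{equation}

\begin{lem}\label{onepair}
Let $\sigma^X=\sigma^Y=1$, $\rho\ne0$ and $\Theta_{12}=1$. Write the diagonal entries of $\Theta$ as $(1-z/2\pm d)/\rho$ with $z,d\in\R$. Then, with $\xi=1-\rho^2c^2$,
\[
\rho^2\iota_\Sigma(\Theta;c^2)=\varphi_z(\xi)+\frac{d^2}{\xi}\,,\qquad\varphi_z(\xi)=1-\frac z\xi+\frac{z^2(2-\xi)}{4\xi^2}\ge0\,.
\]
\end{lem}
\begin{proof}
In the basis $(1,\pm1)^*/\sqrt2$, the matrix $\Sigma^{(c)}$ is diagonal with entries $1\pm\rho c$. In the same basis $\rho\Theta^{(c)}$ has diagonal entries $1\pm\rho c-z/2$ and off-diagonal entries $d$. So the left-hand side equals $\frac12\sum_\pm\big(1-\frac{z}{2(1\pm\rho c)}\big)^2+d^2/\xi$, and expanding the squares gives the claim.
\end{proof}

\section{Shifted sampling and the Hayashi-Yoshida estimator\label{sec:3}}
Throughout we write
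\[
S=\sin^2\omega\,,\qquad\langle g\rangle=\frac1\pi\int_{-\pi/2}^{\pi/2}g\,d\omega\,.
\]
\begin{defi}
Let $\delta=T/n$ and $0\le s\le1/2$. In the scheme with \emph{shift} $s$, the process $X$ is observed at $j\delta$, $0\le j\le n$, and $Y$ is observed at $0$, $T$ and $(j+s)\delta$, $0\le j<n$. We set $\kappa=4s(1-s)\in[0,1]$.
\end{defi}
Synchronous sampling corresponds to $\kappa=0$ and intermeshed sampling to $\kappa=1$.

\begin{prop}\label{shift}
For the scheme with shift $s$ we have $1-c_k^2=\kappa\sin^2\frac{\pi(k-1)}{2n}$. Uniformly in $\kappa$ and locally uniformly in $\Sigma$ and $\Theta$,
\begin{equation}\label{limitinfo}
n^{-1}\I_\Sigma(\Theta)\longrightarrow\I^\kappa_\Sigma(\Theta):=\big\langle\iota_\Sigma(\Theta;1-\kappa S)\big\rangle\,.
\end{equation}
Consequently $\V(\Sigma)/(\delta T)\to(\sigma^X\sigma^Y)^2v_\kappa(\rho)$, where $v_\kappa(0)=2/(2-\kappa)$ and otherwise
\[
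v_\kappa(\rho)=\frac{\rho^2R}{R-1}\,,\qquad R=\frac1q+\rho^2q\,,\qquad q=\Big(1+\frac{\kappa\rho^2}{1-\rho^2}\Big)^{1/2}.
\]
The maximum of $v_\kappa(\rho)$ over $\kappa\in[0,1]$ is $\bar v(\rho)$. It is attained only at $\kappa^*(\rho)=\min\{1,(1-\rho^2)^2/\rho^4\}$, which corresponds to the shift \eqref{sstar}.
\end{prop}
\begin{proof}
A direct calculation gives $f^*(\Id-\Gamma\Gamma^*)f=s(1-s)\sum_{i<n}(f_{i+1}-f_i)^2$ for $f\in\R^n$. The Laplacian of a path with $n$ vertices has the eigenvalues $4\sin^2\frac{\pi(k-1)}{2n}$. This yields the $c_k$, and \eqref{limitinfo} follows from \eqref{pairs} by Riemann approximation.

The form $\I^\kappa_\Sigma$ is positive definite and smooth in $(\kappa,\Sigma)$. It therefore suffices to treat unit volatilities and $\rho\ne0$. Put $A=1-\rho^2$, $B=A+\kappa\rho^2$ and $\xi=A+(B-A)S$. Then
\[
w_1:=\langle\xi^{-1}\rangle=(AB)^{-1/2},\qquad w_2:=\langle\xi^{-2}\rangle=\tfrac12(A+B)(AB)^{-3/2},
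\]
and $(2w_2-w_1)/w_1^2=R$, because $q=\sqrt{B/A}$. In Lemma \ref{onepair} the optimal $d$ is zero, so that
\begin{equation}\label{minz}
\frac{\rho^2}{v_\kappa(\rho)}=\min_{z\in\R}\langle\varphi_z(\xi)\rangle=1-\frac{w_1^2}{2w_2-w_1}=1-\frac1R\,.
\end{equation}
It remains to minimize $R$ over $1\le q\le A^{-1/2}$. For $\rho^2\ge1/2$ the minimizer is $q=1/|\rho|$, with $R=2|\rho|$. For $\rho^2\le1/2$ it is $q=A^{-1/2}$, with $R=A^{-1/2}$.
\end{proof}

The Hayashi-Yoshida estimator is $\sum_{I_i\cap J_j\ne\emptyset}(X_{t_i}-X_{t_{i-1}})(Y_{\tau_j}-Y_{\tau_{j-1}})$. Two different $X$-intervals cannot both meet the same two $Y$-intervals. The Gaussian product formula therefore gives its variance in the known form $(\sigma^X\sigma^Y)^2(Q_1+\rho^2Q_2)$, see \cite{hy2}, with
\[
Q_1=\sum_{I_i\cap J_j\ne\emptyset}|I_i||J_j|\,,\qquad Q_2=\sum_i|I_i|^2+\sum_j|J_j|^2-\sum_{i,j}|I_i\cap J_j|^2\,.
\]
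These sums correspond to the combinations $G+F$ and $G+2H$ of the (co-)variations of times in \cite{bibinger}.

\begin{prop}\label{HY}
Every scheme with mesh at most $\delta$ satisfies $Q_1\le2\delta T$ and $Q_2\le\frac32\delta T$. Intermeshed sampling attains both bounds up to $\mathcal O(\delta^2)$.
\end{prop}
\begin{proof}
Assign each overlapping pair to the member that ends first, and to the $X$-interval in case of a tie. No interval receives two pairs, and all intervals together have length $2T$. This proves the first bound.

Next, $Q_2$ is the sum of $\beta(K)=|K|^2-\frac12\sum_{K'}|K\cap K'|^2$ over the intervals $K$ of both grids, where $K'$ runs through the other grid. An interval common to both grids has $\beta(K)\le\frac12\delta|K|$. The remaining intervals fall into groups. Each group consists of an interval of length $L$ that lies in no interval of the other grid, together with the intervals of the other grid inside it, of total length $y$. If $a,a'$ are the lengths of the two remaining end pieces, the group contributes
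\[
L^2-\tfrac12(a^2+a'^2)\le L^2-\tfrac14(L-y)^2\le\tfrac34L(L+y)\le\tfrac34\delta(L+y)\,.
\]
Summation gives the second bound. For intermeshed sampling, $Q_1=2\delta T-\delta^2$ and $Q_2=\frac32\delta T-\frac12\delta^2$.
\end{proof}

\noindent\textbf{Example.} The table lists variances in units of $\delta T(\sigma^X\sigma^Y)^2$.
\begin{center}
\begin{tabular}{l|ccccc}
$|\rho|$&$0$&$0.5$&$1/\sqrt2$&$0.8$&$0.9$\\\hline
synchronous sampling&1&1.25&1.5&1.64&1.81\\
intermeshed sampling, efficient&2&1.866&1.707&1.6&1.436\\
worst shift, efficient&2&1.866&1.707&1.707&1.823\\
Hayashi-Yoshida, worst scheme&2&2.375&2.75&2.96&3.215\\\hline
worst shift $s^*$&0.5&0.5&0.5&0.087&0.014
\end{tabular}
\end{center}
For $\rho^2>(\sqrt5-1)/2$ we have $v_1(\rho)<v_0(\rho)$. The scheme that is worst for the Hayashi-Yoshida estimator is then more informative than synchronous sampling.

\section{Least favourable sampling schemes\label{sec:4}}
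We now show that no scheme, however irregular, is worse than the worst shift. The tool is the following comparison of spectra, which has no remainder term.

\begin{theo}\label{trace}
Let $\phi:[0,1]\to[0,\infty)$ be convex and continuously differentiable with $\phi'(1)\le\phi(1)$. Every scheme on $[0,T]$ with mesh at most $\delta$ satisfies
\[
\sum_{k=1}^{n\wedge m}\phi(1-c_k^2)\ \ge\ \frac T\delta\,\min_{0\le\kappa\le1}\big\langle\phi(\kappa S)\big\rangle\,.
\]
\end{theo}
By Proposition \ref{shift} the constant is optimal for every such $\phi$. The proof in Appendix \ref{app:A} averages over a family of test functions, a device known from the eigenvalue bounds of Berezin \cite{berezin} and Kr\"oger \cite{kroeger}; see \cite{hs} for graphs. The new part is the choice of the family. It has to accommodate several observations of one process between two observations of the other. For non-increasing $\phi$ the minimum is at $\kappa=1$, which gives the following.

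\begin{cor}
For every scheme with mesh at most $\delta$ and every integer $p\ge1$,
\[
\tr\big((\Gamma\Gamma^*)^p\big)\ge\frac T\delta\binom{2p}{p}4^{-p},
\]
with asymptotic equality for intermeshed sampling.
\end{cor}
These are the traces that govern the limit theory of \cite{oy,ogihara}. If the volatilities are known, the Fisher information for $\rho$ is $\sum_{p\ge1}(2p-1)\rho^{2p-2}\tr((\Gamma\Gamma^*)^p)$, and intermeshed sampling is least favourable for every $\rho$. The transition in our main result is thus caused by the unknown volatilities.

\begin{theo}\label{main}
For every scheme on $[0,T]$ with mesh at most $\delta$ and every $\Sigma\in\mathcal S_+$,
\[
\V(\Sigma)\le\delta T(\sigma^X\sigma^Y)^2\,\bar v(\rho)\,.
\]
For the schemes with shift $s^*(\rho)$ the ratio of the two sides tends to one as $\delta=T/n\to0$. For intermeshed sampling it tends to one if and only if $\rho^2\le1/2$.
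\end{theo}
\begin{proof}
In view of Proposition \ref{shift}, only the inequality has to be proved. We may assume $n\le m$, unit volatilities and $\rho\ne0$. The function $\varphi_z$ need not be convex. We replace it by a convex minorant and show that nothing is lost after minimizing over $z$ and $\kappa$.

With $g(\xi)=(2-\xi)/\xi^2$ we have $\varphi_z(\xi)=\frac12-\frac z2+\frac\xi4+\frac14(z-\xi)^2g(\xi)$. Define for $0<\xi\le1$
\[
\tilde\varphi_z(\xi)=\frac12-\frac z2+\frac\xi4+\frac14r_z(\xi)\,,\qquad r_z(\xi)=(z-\xi)_+^2\,g(\xi)\,.
\]
Then $\tilde\varphi_z\le\varphi_z$, with equality for $\xi\le z$. The function $r_z$ is $C^1$, and it is convex as a product of two non-negative, non-increasing convex functions. We have $\tilde\varphi_z\ge0$, by Lemma \ref{onepair} for $\xi\le z$ and because $\tilde\varphi_z(\xi)\ge\frac12-\frac\xi4$ for $\xi\ge z$. Finally, $\tilde\varphi_z(1)-\tilde\varphi_z'(1)$ equals $(1-z)/2$ for $z\le1$ and $(1-z)^2$ for $z>1$, so it is non-negative.

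Put $A=1-\rho^2$. Since $\rho^2\le 1$, Theorem \ref{trace} applies to $\phi(x)=\tilde\varphi_z(A+\rho^2x)$. Together with \eqref{pairs} and Lemma \ref{onepair} it yields, whenever $\Theta_{12}=1$,
\begin{equation}\label{reduced}
\rho^2\I_\Sigma(\Theta)\ge\frac T\delta\min_{z\in\R,\ A\le B\le1}\Psi(z,B)\,,\qquad\Psi(z,B)=\langle\tilde\varphi_z(\xi)\rangle\,,\quad\xi=A+(B-A)S\,.
\end{equation}
The minimum exists, since $\Psi\to\infty$ uniformly in $B$ as $|z|\to\infty$. Let $(z,B)$ be a minimizer. The equation $\partial_z\Psi=0$ reads
\begin{equation}\label{stat}
\big\langle(z-\xi)_+g(\xi)\big\rangle=1\,,
\end{equation}
and in particular $z>A$.

Suppose that $z<B$. Then $r_z(\xi)$ vanishes near $\omega=\pm\pi/2$. We have $(\xi-A)r_z'(\xi)=\frac12\tan\omega\,\frac{d}{d\omega}r_z(\xi)$ and $\cos^2\omega=(B-\xi)/(B-A)$. Integration by parts therefore gives
\[
(B-A)\,\partial_B\Psi=\frac14\big\langle(\xi-A)(1+r_z'(\xi))\big\rangle=\frac{B-A}{8}\Big(1-\Big\langle\frac{r_z(\xi)}{B-\xi}\Big\rangle\Big).
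\]
For $\xi<z$ we have $r_z(\xi)/(B-\xi)<(z-\xi)g(\xi)$, so the right-hand side is strictly positive by \eqref{stat}. As $B>A$, decreasing $B$ would lower $\Psi$, which is a contradiction.

Hence $z\ge B$, and $\tilde\varphi_z=\varphi_z$ on $[A,B]$. By \eqref{minz}, the minimum in \eqref{reduced} is at least $\rho^2/\bar v(\rho)$. Thus $\I_\Sigma(\Theta)\ge T/(\delta\bar v(\rho))$ whenever $\Theta_{12}=1$, as claimed.
\end{proof}

The theorem measures a scheme by its largest gap. For Poisson sampling that gap exceeds the typical one by a logarithmic factor, so the bound is valid there but not sharp.

\section{Stochastic volatility and feasible inference\label{sec:5}}
\begin{assump}\label{model}
On a filtered probability space satisfying the usual conditions, $dZ_t=\mu_t\,dt+\Sigma_t^{1/2}dW_t$ with a two-dimensional Brownian motion $W$. The drift $\mu$ is progressively measurable and locally bounded, and $(\Sigma_t)$ is a continuous semimartingale with values in $\mathcal S_+$.
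\end{assump}
\begin{assump}\label{grid}
For each $\delta$ in a null sequence we are given a deterministic scheme on $[0,T]$ with mesh at most $\delta$.
\end{assump}
Compared with \cite{bibinger}, we ask more of the volatility and less of the observation times. No (co-)variation of times has to converge, and $n$ and $m$ need not be of the same order. The estimator applies the efficient score on short blocks, with a pilot estimate plugged in. This principle is borrowed from the local Gaussian approximation of \cite{mz} and the local method of moments of \cite{bhmr}.

First we thin each grid: as long as there is a time whose two neighbours are at most $\delta$ apart, we delete one such time. The mesh remains at most $\delta$. Next we split $(0,T]$ into $M=\lceil T\delta^{-2/3}\rceil$ blocks $(b_{j-1},b_j]$ of length $h=T/M$. Define $U_j$, $\zeta_j$, $C_j$ and $\I_{j,\Sigma}$ as in Section \ref{sec:2}, using only the observation intervals contained in the $j$th block. For small $\delta$ the form $\I_{j,\Sigma}$ is positive definite (Lemma \ref{blocks}). Let $\Theta_j(\Sigma)$ be the symmetric matrix with $\I_{j,\Sigma}(\Theta_j(\Sigma),\Theta)=h\Theta_{12}$ for all symmetric $\Theta$, and put
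\[
K_j(\Sigma)=\tfrac12C_j(\Sigma)^{-1}C_j(\Theta_j(\Sigma))C_j(\Sigma)^{-1},\qquad V_j(\Sigma)=\I_{j,\Sigma}(\Theta_j(\Sigma))\,.
\]
By construction, for all $\Sigma\in\mathcal S_+$ and all symmetric $\Sigma'$,
\begin{equation}\label{unbiased}
\tr\big(K_j(\Sigma)C_j(\Sigma')\big)=h\Sigma'_{12}\,,\qquad V_j(\Sigma)=2\tr\big((K_j(\Sigma)C_j(\Sigma))^2\big)=\frac{h^2}{\min_{\Theta_{12}=1}\I_{j,\Sigma}(\Theta)}\,.
\end{equation}
For $j\ge2$, let $h\widehat\Sigma_j$ consist of the two realized volatilities and the Hayashi-Yoshida estimator computed from the intervals contained in block $j-1$. If this matrix is not positive definite, or if $j=1$, set $\widehat\Sigma_j=\Id$. Finally, define
\[
\widehat{[X,Y]}_T=\sum_{j=1}^M\zeta_j^*K_j(\widehat\Sigma_j)\zeta_j\,,\qquad\widehat V=\sum_{j=1}^MV_j(\widehat\Sigma_j)\,.
\]

\begin{theo}\label{clt}
Under Assumptions \ref{model} and \ref{grid}, as $\delta\to0$,
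\[
\frac{\widehat{[X,Y]}_T-[X,Y]_T}{\sqrt{\widehat V}}\stackrel{st}{\rightsquigarrow}\mathbf N(0,1)\qquad\text{and}\qquad\frac{\widehat V}{\delta}\le\int_0^T(\sigma_t^X\sigma_t^Y)^2\,\bar v(\rho_t)\,dt+o_p(1)\,.
\]
Here $\stackrel{st}{\rightsquigarrow}$ denotes stable convergence in law, and the limit is independent of $\F$.
\end{theo}
The proof is given in Appendix \ref{app:B}.

\section{Sharpness for time-varying coefficients\label{sec:6}}
A least favourable scheme lets its shift follow $s^*(\rho_t)$ in the course of time.

\begin{prop}\label{lower}
Let $\Sigma^0:[0,T]\to\mathcal S_+$ be Lipschitz continuous. There are schemes with mesh at most $\delta$ such that, for every $\epsilon>0$ and all estimators $\widehat C_\delta$ based on them,
\[
\liminf_{\delta\to0}\ \sup_\Sigma\ \delta^{-1}\,\E_\Sigma\big[(\widehat C_\delta-[X,Y]_T)^2\big]\ge\mathcal V:=\int_0^T\bar V(\Sigma_t^0)\,dt\,.
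\]
The supremum is over driftless models with deterministic $(\Sigma_t)$ such that the supremum norm and the Lipschitz constant of $\Sigma-\Sigma^0$ are at most $\epsilon$.
\end{prop}
\begin{proof}
Put $\kappa_t=\kappa^*(\rho_t^0)$, which is Lipschitz in $t$, and $L=\lceil(T/\delta)^{1/2}\rceil$. Split $[0,T]$ into $L$ equal blocks. On the block starting at $b$, use the shifted scheme with $L$ intervals for $X$ and parameter $\kappa_b$. The mesh is $T/L^2\le\delta$, and $\delta L^2\to T$.

Define $\Theta_t$ by $\I^{\kappa_t}_{\Sigma_t^0}(\Theta_t,\Theta)=\Theta_{12}$ for all symmetric $\Theta$. It is Lipschitz in $t$, and Proposition \ref{shift} gives
\[
(\Theta_t)_{12}=\I^{\kappa_t}_{\Sigma^0_t}(\Theta_t)=\bar V(\Sigma_t^0)\,.
\]
For small $r$ the models $\Sigma^\vartheta=\Sigma^0+\vartheta\Theta$, $|\vartheta|\le r$, are admissible. In this family $[X,Y]_T$ is affine in $\vartheta$ with slope $\mathcal V$.

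The increments in different blocks are independent. In one block, the covariance matrix $\int U^*\Sigma_t^\vartheta U\,dt$ has dimension $2L+1$. Freezing $t$ at the left end point changes this matrix and its $\vartheta$-derivative by $\mathcal O(1/L)$ in operator norm, and hence changes the information by $\mathcal O(1)$. By \eqref{limitinfo}, the total Fisher information $i_\delta(\vartheta)$ satisfies, uniformly in $|\vartheta|\le r$,
\[
\delta\, i_\delta(\vartheta)\longrightarrow\int_0^T\I^{\kappa_t}_{\Sigma_t^\vartheta}(\Theta_t)\,dt\,.
\]
The limit is continuous in $\vartheta$ and equals $\mathcal V$ at $\vartheta=0$. The van Trees inequality \cite{gl} with the prior density $r^{-1}\cos^2(\pi\vartheta/(2r))$ bounds the maximal mean squared error from below by $\mathcal V^2/(\sup_{|\vartheta|\le r}i_\delta(\vartheta)+\pi^2/r^2)$. Let $\delta\to0$ and then $r\to0$.
\end{proof}

\renewcommand{\appendixname}{}
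\appendix
\section{Proof of Theorem \ref{trace}\label{app:A}}
Let $n\le m$. Denote by $\mathcal H_X,\mathcal H_Y\subset L^2[0,T]$ the spaces of complex step functions on the two grids, and by $P_X,P_Y$ the orthogonal projections onto them. The operator $\Lambda_X=\Id-P_XP_Y$ on $\mathcal H_X$ has the matrix $\Id-\Gamma\Gamma^*$. So its eigenvalues are $1-c_k^2$, and $(\psi,\Lambda_X\psi)=\|\psi-P_Y\psi\|^2$. The analogous operator $\Lambda_Y$ has the same eigenvalues and $m-n$ further ones equal to $1$.

\subsection{A family of test functions}
\begin{lem}\label{test}
Let the mesh be at most $\delta$. There are bounded continuous families $\psi^X_\omega\in\mathcal H_X$ and $\psi^Y_\omega\in\mathcal H_Y$, $|\omega|<\pi/2$, and bounded non-negative functions $N_X,N_Y,e_X,e_Y$ of $S$ with
\[
\|\psi^X_\omega\|^2=N_X(S)\,,\qquad(\psi_\omega^X,\Lambda_X\psi_\omega^X)=S\,e_X(S)\,,
\]
and likewise for $Y$, such that the following holds.
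\begin{enumerate}
\item[(i)] $\langle(\psi_\omega^X,\Xi\,\psi_\omega^X)\rangle\le\delta\tr\Xi$ for every positive semidefinite operator $\Xi$ on $\mathcal H_X$, and likewise for $Y$.
\item[(ii)] $N_X\ge T$ and $N_Y\ge T$.
\item[(iii)] $e_X$ and $e_Y$ are non-decreasing.
\item[(iv)] $e_X+e_Y\le N_X+N_Y$.
\end{enumerate}
\end{lem}
\begin{proof}
For a $Y$-interval $J$, let its \emph{core} $J^\circ$ be the union of the $X$-intervals contained in $J$. Define $I^\circ$ for an $X$-interval $I$ symmetrically. The non-empty cores $J^\circ$ and the $X$-intervals that lie in no $Y$-interval partition $(0,T]$. Call these cells $A_1,A_2,\dots$, in their natural order. Put $\eta_k=|J^\circ|/|J|$ if $A_k=J^\circ$, and $\eta_k=1$ otherwise. In both cases $0<\eta_k\le1$ and $|A_k|/\eta_k\le\delta$. With $\gamma_k=\cos\omega+\mathrm i\eta_k\sin\omega$ define
\[
\psi_\omega^X=\sum_kf_k(\omega)\1_{A_k}\,,\qquad f_k=\frac1{\bar\gamma_k}\prod_{j<k}\frac{\gamma_j}{\bar\gamma_j}\,.
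\]
Up to normalization, the $f_k$ form a Takenaka-Malmquist system \cite{takenaka}. The family $\psi^Y_\omega$ is defined by exchanging the two grids. Since $|\gamma_k|\le1$, we have $|f_k|\ge1$, which proves (ii).

For (i) substitute $x=\tan\omega$. For $l\ge k$ this gives
\[
\langle f_l\bar f_k\rangle=\frac1\pi\int_\R\frac{1}{(1-\mathrm i\eta_lx)(1+\mathrm i\eta_kx)}\prod_{k\le j<l}\frac{1+\mathrm i\eta_jx}{1-\mathrm i\eta_jx}\,dx\,.
\]
For $l=k$ the value is $1/\eta_k$. For $l>k$ the factor $1+\mathrm i\eta_kx$ cancels. The integrand then has no pole in the upper half plane and is $\mathcal O(|x|^{-2})$, so the integral vanishes. With the orthonormal functions $u_k=|A_k|^{-1/2}\1_{A_k}\in\mathcal H_X$ we obtain
\[
\langle(\psi_\omega^X,\Xi\,\psi_\omega^X)\rangle=\sum_k\frac{|A_k|}{\eta_k}(u_k,\Xi u_k)\le\delta\tr\Xi\,.
\]

For (iii) and (iv) we compute the contributions $N_J=\int_J|\psi_\omega^X|^2$ and $Se_J=\int_J|\psi_\omega^X-P_Y\psi_\omega^X|^2$ of each $Y$-interval $J$. If $J$ lies in an $X$-interval, then $\psi^X_\omega$ is constant on $J$ with modulus one. In this case
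\begin{equation}\label{inner}
e_J=0=N_J-|J|\,.
\end{equation}
Otherwise, $J$ consists of a left piece, the core and a right piece, of lengths $a,y,a'\ge0$. The non-empty ones belong to consecutive cells. The cells of the two outer pieces reach beyond $J$, so they lie in no $Y$-interval and have parameter $1$. Put
\[
L=|J|\,,\quad\eta=y/L\,,\quad u=1-S\,,\quad\gamma=\cos\omega+\mathrm i\eta\sin\omega\,,\quad D=|\gamma|^2=\eta^2+(1-\eta^2)u\,.
\]
Up to a common factor of modulus one, the values of $\psi_\omega^X$ on the three pieces are
\[
\frac{e^{-\mathrm i\omega}\bar\gamma}{\bar\gamma}\,,\qquad\frac1{\bar\gamma}\,,\qquad\frac{e^{\mathrm i\omega}\gamma}{\bar\gamma}\,.
\]
This is also correct for $y=0$, where $\gamma$ is real and the middle value has weight zero. We have $e^{\mathrm i\omega}\gamma=1+\mathrm i(1+\eta)e^{\mathrm i\omega}\sin\omega$. Hence the squared distance of the middle value from each outer one is $(1+\eta)^2S/D$, and that between the outer values is $4(1+\eta)^2Su/D$. The formula for a variance in terms of pairwise distances yields
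\begin{equation}\label{eJ}
e_J=\frac{(1+\eta)^2}{L}\cdot\frac{(a+a')y+4aa'u}{\eta^2+(1-\eta^2)u}\,,\qquad N_J=L-y+\frac yD\,.
\end{equation}
Here $(a+a')y=L^2\eta(1-\eta)$ and $4aa'\le L^2(1-\eta)^2$. It follows that $4aa'\eta^2\le(a+a')y(1-\eta^2)$. This inequality says that $e_J$ is non-increasing in $u$, and (iii) is proved.

The same two relations and $D+\eta=(1+\eta)(\eta+(1-\eta)u)$ give
\[
e_J\le(1-\eta^2)\,L\,\frac{D+\eta}{D}=(1-\eta^2)(N_J+y)\le N_J+|J^\circ|\,.
\]
The intervals $J$ covered by \eqref{inner} have total length $\sum_I|I^\circ|$. Summing over all $J$ we therefore find
\[
e_X\le N_X+\sum_J|J^\circ|-\sum_I|I^\circ|\,.
\]
Adding the corresponding inequality for $Y$ proves (iv).
\end{proof}

\subsection{Comparison with shifted grids}
Put $\Phi(\kappa)=\langle\phi(\kappa S)\rangle$ and $\alpha(x)=\phi(x)-x\phi'(x)$. By convexity $\alpha$ is non-increasing, so $\alpha\ge\alpha(1)\ge0$. Also $\phi(\Lambda_X)\ge\alpha(x)\Id+\phi'(x)\Lambda_X$ for all $x\in[0,1]$. We choose $x=\kappa S$ and apply Lemma \ref{test}(i) to $\Xi=\phi(\Lambda_X)$. For every $\kappa\in[0,1]$ this gives
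\begin{equation}\label{tangent}
\delta\tr\phi(\Lambda_X)\ge\big\langle\alpha(\kappa S)N_X\big\rangle+\big\langle S\phi'(\kappa S)e_X\big\rangle\,,
\end{equation}
and the same holds for $Y$. We distinguish three cases.

\emph{Case 1: $\Phi'(1)\ge0$.} There is a $\kappa\in[0,1]$ with $\Phi'(\kappa)\ge0$ and $\kappa\Phi'(\kappa)=0$. Take any such $\kappa$. Both $\phi'(\kappa S)$ and $e_X$ are non-decreasing in $S$. Chebyshev's association inequality for the probability weight $2S$ shows that
\[
\langle S\phi'(\kappa S)e_X\rangle\ge2\,\Phi'(\kappa)\,\langle Se_X\rangle\ge0\,.
\]
By \eqref{tangent} and Lemma \ref{test}(ii),
\[
\delta\tr\phi(\Lambda_X)\ge T\langle\alpha(\kappa S)\rangle=T\big(\Phi(\kappa)-\kappa\Phi'(\kappa)\big)=T\Phi(\kappa)\,.
\]

\emph{Case 2: $\phi$ is non-increasing and $\phi(1)=0$.} Then $\tr\phi(\Lambda_X)=\tr\phi(\Lambda_Y)$. We add \eqref{tangent} for $X$ and $Y$ at $\kappa=1$ and use (ii), (iv) and $\phi'\le0$:
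\[
2\delta\tr\phi(\Lambda_X)\ge\big\langle\phi(S)(N_X+N_Y)\big\rangle+\big\langle S\phi'(S)(e_X+e_Y-N_X-N_Y)\big\rangle\ge2T\Phi(1)\,.
\]

\emph{Case 3: $\Phi'(1)<0$.} The function $\chi(x)=\int_x^1\max(-\phi'(t),0)\,dt$ is convex and $C^1$, and it falls under Case 2. For $0\le\lambda\le1$ let $\phi_\lambda=\phi-\lambda\chi$. Its derivative $\max(\phi',0)+(1-\lambda)\min(\phi',0)$ is continuous and non-decreasing. Moreover,
\[
\phi_\lambda\ge\phi-\chi\ge\min\phi\ge0\,,\qquad\phi_\lambda'(1)\le\max(\phi'(1),0)\le\phi(1)=\phi_\lambda(1)\,.
\]
So $\phi_\lambda$ satisfies the hypotheses of the theorem. The number $\langle S\phi_\lambda'(S)\rangle$ is negative for $\lambda=0$ and non-negative for $\lambda=1$, and we choose $\lambda$ such that it vanishes. Case 1 applies to $\phi_\lambda$ with $\kappa=1$. Together with Case 2 for $\chi$ it gives
\[
\delta\tr\phi(\Lambda_X)\ge T\langle\phi_\lambda(S)\rangle+\lambda T\langle\chi(S)\rangle=T\Phi(1)\,.
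\]
Cases 1 and 3 prove the theorem.\hfill$\Box$

\section{Proof of Theorem \ref{clt}\label{app:B}}
\subsection{Bounds on one block}
Below, $c_0$ and $c$ denote positive constants that do not depend on $\delta$ or $j$ and may change from line to line. After thinning, two consecutive intervals of one grid have total length above $\delta$. Hence $\zeta_j$ has dimension at most $ch/\delta$.

\begin{lem}\label{blocks}
Let $\mathcal K\subset\mathcal S_+$ be compact. For small $\delta$ and all $j$, the forms $\I_{j,\Sigma}$, $\Sigma\in\mathcal S_+$, are positive definite, and for $\Sigma\in\mathcal K$
\[
\|K_j(\Sigma)\|\le c\delta\,,\qquad c_0\le\frac{V_j(\Sigma)}{h\delta}\le\Big(1+\frac{c\delta}h\Big)\bar V(\Sigma)\,.
\]
The maps $K_j/\delta$ (in operator norm) and $V_j/(h\delta)$ are Lipschitz on $\mathcal K$ with constant $c$.
\end{lem}
\begin{proof}
Adding $b_{j-1}$ and $b_j$ to both grids gives a scheme on the block with mesh at most $\delta$ and at most four additional intervals. We mark its quantities by $+$. Both grids have at least $h/\delta$ intervals, and Theorem \ref{trace} with $\phi(x)=1-x$ gives $|\Gamma^+|^2\ge h/(2\delta)$. Thus
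\[
\I^+_\Sigma(\Theta)\ge\tfrac12\|\Sigma\|^{-2}|C^+(\Theta)|^2\ge c_0(h/\delta)|\Theta|^2\,.
\]
By \eqref{info}, $2\I_{j,\Sigma}(\Theta)$ is the squared Frobenius norm of multiplication by $\Sigma^{-1/2}\Theta\Sigma^{-1/2}$, compressed to the span of the columns of $\Sigma^{1/2}U_j$. In an orthonormal basis, passing to $\I^+$ adds at most four rows and columns, each of norm at most $c|\Theta|$. Consequently
\[
(1-c\delta/h)\,\I^+_\Sigma(\Theta)\le\I_{j,\Sigma}(\Theta)\le c(h/\delta)|\Theta|^2\,.
\]
In particular $C_j$ is injective, which gives positive definiteness for every $\Sigma$. The bounds on $V_j$ follow from \eqref{unbiased} and Theorem \ref{main}. Finally, $C_j(\Sigma)^{-1}$ is bounded and Lipschitz in operator norm on $\mathcal K$. By the dimension bound, the same holds for the uniformly positive definite forms $(\delta/h)\I_{j,\Sigma}$, and hence for $\Theta_j/\delta$, $K_j/\delta$ and $V_j/(h\delta)$.
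\end{proof}

\subsection{The stable limit}
By localization we may assume that $\mu$ is bounded and that $\Sigma_t$ stays in a compact subset of $\mathcal S_+$. By Girsanov's theorem we may then assume $\mu=0$. Indeed, an equivalent change of measure preserves the semimartingale property, convergence in probability and stable convergence.

Let $K$ be a bounded, symmetric, $\F_{b_{j-1}}$-measurable matrix and $k(t,s)=U_j(t)KU_j(s)^*$. By It\^o's formula,
\begin{equation}\label{ito}
\zeta_j^*K\zeta_j=\mathcal M_j(K)+\int_{b_{j-1}}^{b_j}\tr\big(k(t,t)\Sigma_t\big)\,dt\,,\qquad
\mathcal M_j(K)=2\int_{b_{j-1}}^{b_j}\Big(\int_{b_{j-1}}^tk(t,s)\,dZ_s\Big)^*dZ_t\,.
\end{equation}
Orthonormality gives $\iint|k|^2=|K|^2$. Diagonalizing $K$ shows that $\int|k(t,t)|\,dt\le c(h/\delta)\|K\|$. Two applications of the Burkholder-Davis-Gundy and Minkowski inequalities yield, for $p\ge2$,
\begin{equation}\label{bdg}
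\E\big[|\mathcal M_j(K)|^p\,\big|\,\F_{b_{j-1}}\big]\le c_p|K|^p\,.
\end{equation}

\emph{The pilot estimator.} Before the possible replacement by $\Id$, each entry of $\widehat\Sigma_{j+1}$ has the form \eqref{ito} with a deterministic $K$. Here $|K|^2\le c\delta/h$, by the bound on $Q_1$ in Proposition \ref{HY} for the off-diagonal entry. The Lebesgue integral in \eqref{ito} equals the block average of the corresponding entry of $\Sigma_t$ up to $\mathcal O(\delta/h)$. Since $M(\delta/h)^3\to0$, inequality \eqref{bdg} with $p=6$ and the continuity of $\Sigma$ show that
\[
\varepsilon_\delta:=\max_{j\ge2}|\widehat\Sigma_j-\Sigma_{b_{j-1}}|+\sup_{|t-s|\le h}|\Sigma_t^{1/2}-\Sigma_s^{1/2}|\stackrel p\longrightarrow0\,.
\]
Fix a compact $\mathcal K\subset\mathcal S_+$ that contains $\Id$ and a neighbourhood of the compact set in which $\Sigma_t$ stays. We replace $\widehat\Sigma_j$ by $\Id$ whenever it lies outside $\mathcal K$. With probability tending to one this changes nothing. Now $\varepsilon_\delta$ is bounded, so it tends to zero in $L^4$.

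\emph{The bias.} Let $k_j$ be the kernel of $K_j(\widehat\Sigma_j)$ and $a_j(t)=k_j(t,t)-\frac12\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. By \eqref{unbiased}, the integral of $a_j$ over the block is zero. The process $R_t=\int_t^{b_j}a_j(s)\,ds$, $t\in(b_{j-1},b_j]$, is predictable and satisfies $|R_t|\le ch$ by Lemma \ref{blocks}. Integration by parts on each block gives
\[
\widehat{[X,Y]}_T-[X,Y]_T-\sum_j\mathcal M_j\big(K_j(\widehat\Sigma_j)\big)=\sum_j\int_{b_{j-1}}^{b_j}\tr\big(a_j(t)\Sigma_t\big)\,dt=\int_0^T\tr(R_t\,d\Sigma_t)\,.
\]
As $\Sigma$ is a semimartingale, this is $\mathcal O_p(h)=o_p(\sqrt\delta)$.

\emph{Freezing the coefficients.} Let $\mathcal M_j^0$ be the double integral in \eqref{ito} with $K=K_j(\Sigma_{b_{j-1}})$ and with $dZ$ replaced by $\Sigma_{b_{j-1}}^{1/2}dW$. On $\mathcal K$ we have $|K_j|^2\le ch\delta$ and $|K_j(\Sigma)-K_j(\Sigma')|^2\le ch\delta|\Sigma-\Sigma'|^2$. We exchange the matrix and the two integrators one after the other. Conditionally on $\F_{b_{j-1}}$, the It\^o isometry, the Cauchy-Schwarz inequality and the Burkholder-Davis-Gundy inequality then give
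\[
\E\big[\big(\mathcal M_j(K_j(\widehat\Sigma_j))-\mathcal M_j^0\big)^2\big]\le ch\delta\,\E[\varepsilon_\delta^4]^{1/2},\qquad j\ge2\,.
\]
For $j=1$ the bound $ch\delta$ holds. These terms are martingale differences, so their sum is $o_p(\sqrt\delta)$.

\emph{The limit theorem.} We use Jacod's theorem \cite[Theorem IX.7.28]{js} in the following form. Let $\chi_j$ be martingale differences for $(\F_{b_j})$ with $\sum_j\E\chi_j^4\to0$. Suppose that $\sum_{b_j\le t}\E[\chi_j^2|\F_{b_{j-1}}]\to\Upsilon_t$ in probability for every $t$, with an absolutely continuous adapted process $\Upsilon$. Suppose also that $\E[\chi_j(L_{b_j}-L_{b_{j-1}})|\F_{b_{j-1}}]=0$ whenever $L$ is a component of $W$ or a bounded martingale orthogonal to $W$. Then $\sum_j\chi_j\stackrel{st}{\rightsquigarrow}\mathbf N(0,\Upsilon_T)$.

Take $\chi_j=\delta^{-1/2}\mathcal M_j^0$. As in \eqref{bdg}, $\sum_j\E\chi_j^4\le ch$. The orthogonality conditions hold because, given $\F_{b_{j-1}}$, the variable $\chi_j$ is an even functional of the increments of $W$ and a stochastic integral with respect to $W$. By \eqref{unbiased}, its conditional variance is $V_j(\Sigma_{b_{j-1}})/\delta$.

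Put $w_\delta(t,\Sigma)=V_j(\Sigma)/(h\delta)$ for $t\in(b_{j-1},b_j]$. These functions take values in $[c_0,c]$ and are uniformly Lipschitz in $\Sigma\in\mathcal K$. By a diagonal argument, every subsequence has a further subsequence along which $w_\delta(\cdot,\Sigma)$ converges weakly in $L^2[0,T]$ for all $\Sigma\in\mathcal K$. Approximate each path of $(\Sigma_t)$ uniformly by step functions. It follows that, along this subsequence, $\delta^{-1}\sum_{b_j\le t}V_j(\Sigma_{b_{j-1}})$ converges pathwise to an adapted Lipschitz process $\Upsilon_t$ with $\Upsilon_T\ge c_0T$. Moreover, $\widehat V/\delta\to\Upsilon_T$ in probability, because $\varepsilon_\delta\to0$.

Jacod's theorem now gives the stable convergence of the studentized error to $\mathbf N(0,1)$ along the subsequence. This limit does not depend on the subsequence, so the whole sequence converges. Finally, Lemma \ref{blocks} and the continuity of $\bar V$ give
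\[
\frac{\widehat V}\delta\le\Big(1+\frac{c\delta}h\Big)\,h\sum_{j=1}^M\bar V(\widehat\Sigma_j)\stackrel p\longrightarrow\int_0^T\bar V(\Sigma_t)\,dt\,,
\]
which completes the proof.\hfill$\Box$

\end{document}
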